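# Online Increasing Subsequences of Random Walks on Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The number of mistakes a learner makes depends both on its environment and on when it is tested. In the Markovian model of Aldous and Vazirani [AV], examples are met along a random walk on a weighted graph, and the learner is tested at every step. When the hypotheses are nested, the vertices can be labeled with numbers so that the mistakes of a strict Occam algorithm are the records of the labels, that is, their first increasing subsequence. The theorem of [AV] bounds the expected number of records in $t$ steps from vertex $i$ by $e^2\sqrt t\,H$. Here $H=1+\log(1/\pi_i)$ and $\pi$ is the stationary distribution. The actual number depends heavily on the graph. It is of order $\sqrt t$ on a long line and of order $\log t$ on a large complete graph.

Suppose instead that an examiner, who knows the graph but cannot foresee the walk, decides at each step whether to put the current example to the learner. The mistakes can now form any increasing subsequence that can be selected online. On which graphs can the examiner force many mistakes, and on which is the learner safe? This question does not seem to have been asked.

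We show that the graph hardly matters. Start the walk from $\pi$ and break ties between labels at random. **On every graph and for every labeling, the best online increasing subsequence has expected length between $\sqrt{t/2}$ and $\sqrt{2t-1}$.** If the relaxation time is $o(t)$, the length is $(1+o(1))\sqrt{2t}$. From a fixed starting vertex it lies between constant multiples of $\sqrt{t/H}$ and $\sqrt{tH}$, and both orders occur.

The lower bounds come from an online form of the Erdős–Szekeres theorem [ES], valid for all finite Markov chains, reversible or not. One player reads $t$ steps of the chain forward, another reads them backward, and each selects an increasing subsequence online. We prove that the product of their optimal expected lengths is at least $t/2$. The reason is that the dynamic programming equation of one player can be read as the evolution of a probability distribution for the other.

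For independent, identically distributed samples, the asymptotic value $\sqrt{2t}$ is due to Samuels and Steele [SS]. In that case $\sqrt{2t}$ is an upper bound for all $t$ [BR, Gn], and it is accurate to $O(\log t)$ [ANS]. Our results show that independence is asymptotically the best case among stationary reversible chains, and is within a factor two of the worst. Nothing of the kind holds for offline selection. The longest increasing subsequence of a centered random walk of finite variance has length $t^{1/2+o(1)}$ [ABP], but Pemantle and Peres [PP] found symmetric walks for which its expected length is $\Omega(t^{0.69})$.

Two of our arguments have clear ancestors. The upper bound joins a path to a reversed path and applies Cauchy–Schwarz, as was done for records in [AV] and for outliers by Chikina, Frieze and Pegden [CFP]. Our backward strategy reduces, for a deterministic sequence, to Seidenberg's proof [Se] of the Erdős–Szekeres theorem. Its device of meeting a prescribed acceptance probability by tracking the distribution of the selector's own state appears in Alaei's work on online allocation [Al].

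## 2 Problem Statement

Let $X_1,\dots,X_t$ be an irreducible reversible Markov chain on a finite set, with transition matrix $P=(p_{xy})$ and stationary distribution $\pi$. Each vertex $x$ carries an atomless probability distribution $\nu_x$ on the real line. Given the walk, the observed values $Y_s$ are independent, with laws $\nu_{X_s}$. Integer labels $\ell(x)$ with random tie-breaking are the case where $\nu_x$ is uniform on $[\ell(x),\ell(x)+1)$. Some convention about ties is necessary, since the labeling could be constant.

An *online rule* decides irrevocably whether to select time $s$ after seeing $(X_1,Y_1),\dots,(X_s,Y_s)$. It knows $P$, the $\nu_x$ and $t$, and it may toss coins. The selected values must increase. Let $L_t$ be the supremum of the expected number of selections when $X_1$ has law $\pi$, and let $L_t(i)$ be the supremum when $X_1=i$.

For integer labels without tie-breaking, our upper bounds therefore apply to strictly increasing subsequences, and our lower bounds to nondecreasing ones.

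**Examples:** If all the $\nu_x$ are equal, the $Y_s$ are independent. There are about $\log t$ records, while $L_t\sim\sqrt{2t}$ by [SS].

Next consider a walk on the real line with independent, identically distributed, symmetric increments. After a selection, the optimal further gain depends only on the time remaining, and is nondecreasing in it. So selecting every record is optimal. For atomless increments, Sparre Andersen's formula [SA] gives the expected number of records as
$$\sum_{s=0}^{t-1}\binom{2s}{s}4^{-s}=(1.128\ldots+o(1))\sqrt t .$$
Finite graphs approach this value. Join each vertex of $\mathbb Z/N\mathbb Z$ to those within distance $R$, label the vertices $0,\dots,N-1$, and let $N\to\infty$ and then $R\to\infty$. The probability of wrapping around or of repeating a vertex tends to zero.

Thus rejecting records is very profitable where records are scarce, and is useless on the line, where they are plentiful.

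**Notation:** We write $\langle f,g\rangle=\sum_x\pi_xf(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. The relaxation time is $\tau=1/(1-\max(\lambda_2,0))$, where $\lambda_2$ is the second largest eigenvalue of $P$; for a single vertex, $\tau=1$. Thus
$$\operatorname{Var}_\pi f\le\tau\,\langle f,(I-P)f\rangle. \tag{1}$$

The proofs use finite chains in which each state $x$ has a label $\ell(x)\in\{1,\dots,q\}$. A *forward* rule reads $X_1,X_2,\dots$, and a *backward* rule reads $X_t,X_{t-1},\dots$. Both select online and may toss coins. A rule is *strict* if its labels increase strictly in the order in which it selects them, and *weak* if they never decrease. Let $F$ and $B$ be the optimal expected numbers of selections for strict forward and strict backward rules. Let $\bar F$ and $\bar B$ be the same for weak rules.

To pass to such a chain, fix a large $M$. Cut the line into finitely many intervals, each of mass at most $1/M$ under every $\nu_x$, and number them from left to right. The *rounded chain* has state $(X_s,j)$ and label $j$ when $Y_s$ is in interval $j$. States of probability zero are discarded.

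Writing $\nu_y(j)$ for the mass of interval $j$, the rounded chain moves from $(x,j')$ to $(y,j)$ with probability $p_{xy}\nu_y(j)$. It is reversible for the measure $\pi_x\nu_x(j)$, and each label has stationary mass at most $1/M$. Its eigenvalues are those of $P$ and possibly $0$, so it has the same $\tau$.

**Lemma 1:** Let $L$ be $L_t$ or $L_t(i)$. For the rounded chain with the corresponding start,
$$F\le L\le\bar F\le F+t^3/M,\qquad \bar B\le B+t^3/M .$$

**Proof:** A strict rule for the rounded chain selects increasing values of $Y$. A rule for $Y$ gives a weak rule for the rounded chain, which uses its coins to sample $Y_s$ given the rounded state. A weak rule becomes strict if it omits selections that repeat a selected label. This loses at most $t$ selections, and only when two of the $t$ labels coincide, an event of probability at most $t^2/M$. ∎

## 3 Main Theorem

**Theorem 1:** For every graph, every choice of the $\nu_x$, and every $t\ge1$,
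$$\sqrt{t/2}\ \le\ L_t\ \le\ \sqrt{2t-1}.$$

We deduce this from the following two statements.

**Lemma 2:** For a stationary reversible labeled chain, $F\le\sqrt{2t-1}$.

**Theorem 2 (Online Erdős–Szekeres Theorem):** Let $X_1,\dots,X_t$ be any finite labeled Markov chain, with any initial law and possibly time-dependent transitions. Then
$$F\bar B\ge t/2\qquad\text{and}\qquad F^*\bar B\ge t .$$
Here $F^*$ is the optimal expected number of strict forward selections from times $s,\dots,t$ given $X_s=x$, maximized over the pairs $(s,x)$ of positive probability.

For a deterministic sequence, $F^*$ is the length of the longest increasing subsequence and $\bar B$ is that of the longest nonincreasing one. The second inequality is then exactly the theorem of [ES], so it is sharp.

To obtain Theorem 1, apply both statements to the stationary rounded chain. Reversibility gives $\bar B=\bar F$, so $F\le\sqrt{2t-1}$ and $F\bar F\ge t/2$. By Lemma 1, both $F$ and $\bar F$ tend to $L_t$ as $M\to\infty$.

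**Proof of Lemma 2:** Fix a strict forward rule, and put
$$f_s(x)=\Pr[\text{time }s\text{ is selected}\mid X_s=x],\qquad 1\le s\le t .$$
For $1\le n\le 2t-1$, take a stationary path $X_1,\dots,X_n$. Run one copy of the rule on $X_1,X_2,\dots$. Run a second copy, with independent coins, on $X_n,X_{n-1},\dots$. Each copy stops after $t$ steps or when the path ends.

At most one time is selected by both copies. Indeed, two common times $a<b$ would give both $\ell(X_a)<\ell(X_b)$ and $\ell(X_b)<\ell(X_a)$.

The second copy reads $X_s$ at its step $s'=n+1-s$. Given $X_s=x$, the two decisions about time $s$ are independent, by the Markov property. When $s,s'\le t$, the selection probabilities are $f_s(x)$ and, by reversibility, $f_{s'}(x)$. Hence
$$\sum_{\substack{1\le s,s'\le t\\ s+s'=n+1}}\langle f_s,f_{s'}\rangle\le1 .$$
Summing over $n$ gives $\|\sum_sf_s\|^2\le2t-1$. The expected number of selections is $\langle\sum_sf_s,1\rangle\le\|\sum_sf_s\|$. ∎

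Theorem 2 rests on a lemma that turns an upper bound for the forward player into a strategy for the backward player.

**Definitions:** We consider only pairs $(s,x)$ with $\Pr[X_s=x]>0$. Fix sets of states $D_1,\dots,D_t$, and allow time $s$ to be selected only if $X_s\in D_s$. Let $w_s$ be the indicator of $D_s$.

For $0\le\theta\le q$, let $W_s^\theta(x)$ be the optimal expected number of allowed strict forward selections from times $s,\dots,t$, using only labels above $\theta$, given $X_s=x$. Put $C_t^\theta=0$ and
$$C_s^\theta(x)=E[W_{s+1}^\theta(X_{s+1})\mid X_s=x]\quad(s<t),\qquad V_s(x)=w_s(x)+C_s^{\ell(x)}(x).$$
Thus $C_s^\theta(x)$ is the value of passing at time $s$, and for $x\in D_s$, $V_s(x)$ is the value of selecting. The function $C_s^\theta(x)$ is nonincreasing in $\theta$ and vanishes at $\theta=q$. The dynamic programming equation is
$$W_s^\theta(x)=\begin{cases}C_s^\theta(x)&\text{if }\theta\ge\ell(x),\\[2pt] \max\big(C_s^\theta(x),V_s(x)\big)&\text{if }\theta<\ell(x).\end{cases}\tag{2}$$
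This is also correct for $x\notin D_s$, since the maximum then equals $C_s^\theta(x)$.

**Lemma 3 (Duality Lemma):** Let $\Lambda>0$, and suppose that $V_s(x)\le\Lambda$ for all $s$ and all $x\in D_s$. Then there is a weak backward rule with
$$\Pr[\text{time }s\text{ is selected}\mid X_s=x]=w_s(x)/\Lambda\qquad\text{for all }s,x .$$
In particular, $\bar B\ge\Lambda^{-1}\sum_s\Pr[X_s\in D_s]$.

**Proof of Theorem 2:** Let $V_s^\circ$ denote $V_s$ when every state is allowed. Then $V_s^\circ\le F^*$, so Lemma 3 gives $F^*\bar B\ge t$.

For the other inequality, fix $\lambda>0$ and take $D_s=\{x:V_s^\circ(x)\le\lambda\}$. Restricting the forward player cannot raise its value, so $V_s\le\lambda$ on $D_s$. Lemma 3 gives
$$\sum_s\Pr[V_s^\circ(X_s)\le\lambda]\le\lambda\bar B .$$
The forward player may wait until time $s$, select it, and continue optimally. Hence $F\ge E\,V_s^\circ(X_s)$ for each $s$, and
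$$tF\ \ge\ \int_0^\infty\sum_s\Pr[V_s^\circ(X_s)>\lambda]\,d\lambda\ \ge\ \int_0^{t/\bar B}(t-\lambda\bar B)\,d\lambda\ =\ \frac{t^2}{2\bar B}.\qquad∎$$

**Proof of Lemma 3:** Let $\Theta_s$ be the label most recently selected once the backward rule has dealt with times $t,\dots,s$. Put $\Theta_s=0$ if nothing has been selected, and $\Theta_{t+1}=0$. We construct the rule by downward induction on $s$ so that
$$\Pr[\Theta_s>\theta\mid X_s=x]=W_s^\theta(x)/\Lambda,\qquad0\le\theta\le q. \tag{3}$$

Suppose this has been done at time $s+1$. The variable $\Theta_{s+1}$ depends only on $X_{s+1},\dots,X_t$ and on coins. So it is independent of $X_s$ given $X_{s+1}$, and averaging (3) over $X_{s+1}$ yields
$$\Pr[\Theta_{s+1}>\theta\mid X_s=x]=C_s^\theta(x)/\Lambda. \tag{4}$$
For $s=t$, both sides of (4) are zero, which starts the induction.

The rule now sees $X_s=x$. Write $y=\ell(x)$ and $C^\theta=C_s^\theta(x)$, and set $C^{-1}=\Lambda$. By (4), the intervals $I_\theta=[C^\theta,C^{\theta-1})$, for $0\le\theta\le q$, partition $[0,\Lambda)$, and
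$$\Pr[\Theta_{s+1}=\theta\mid X_s=x]=|I_\theta|/\Lambda .$$
The rule draws $\xi$ uniformly from $I_{\Theta_{s+1}}$, which is almost surely nonempty. Given only $X_s=x$, the variable $\xi$ is then uniform on $[0,\Lambda)$. Moreover, $\Theta_{s+1}>\theta$ exactly when $\xi<C^\theta$. The rule selects time $s$ if and only if
$$C^y\le\xi<C^y+w_s(x).$$

The left inequality says that $\Theta_{s+1}\le y$, so the selection is legal for a weak rule. If $w_s(x)=1$, the right endpoint is $V_s(x)\le\Lambda$. So the conditional probability of selection is $w_s(x)/\Lambda$.

It remains to check (3). If $\theta\ge y$, then $\Theta_s>\theta$ exactly when $\Theta_{s+1}>\theta$, that is, when $\xi<C^\theta$. If $\theta<y$, then $\Theta_s>\theta$ exactly when $\xi<C^\theta$ or time $s$ is selected. Since $C^\theta\ge C^y$, this is the event $\xi<\max(C^\theta,V_s(x))$. By (2), the event in both cases is $\xi<W_s^\theta(x)$, which proves (3). ∎

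**Comment:** The Markov property matters in the upper bound. A uniformly random permutation of $1,\dots,t$ is exchangeable, yet its online value is $\sqrt{2t}+\frac16\log t+O(1)$ [PS].

Also, $F^*$ cannot be replaced by $F$ in $F^*\bar B\ge t$. Take $t=3$. Let the outer labels be $(Z,Z+1)$ or $(Z+1,Z)$ with equal probability, where $Z$ is uniform on a long range of integers. Independently, let the middle label be the highest of the three with probability $1/3$ and the lowest otherwise. Let $X_1$ and $X_3$ consist of their own labels, and let $X_2$ record all three. This is a Markov chain. Away from the ends of the range, either player gets $5/3$ on average, whether or not it takes its first observation. So $F\bar B\to25/9<3$ as the range grows.

## 4 The Case of a Short Relaxation Time

**Theorem 3:** There is an absolute constant $c$ such that, for every graph, every choice of the $\nu_x$, and every $t$,
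$$L_t\ \ge\ \big(1-c\,(\tau/t)^{1/7}\big)\sqrt{2t}.$$
Hence $L_t\sim\sqrt{2t}$ along any sequence of instances with $\tau=o(t)$.

The second example of Section 2 shows that some hypothesis on the chain is needed for this asymptotic formula.

We shall apply Lemma 3 to a narrow strip in which the allowed labels fall as time advances. The backward player travels along the strip, while the forward player can only cross it. To bound the gain from a crossing, we charge the forward player $\beta$ per step. The definitions include a second parameter $\gamma$, which is zero here and positive in Section 5.

**Definitions:** Fix a reversible labeled chain, a set of states $A$, and numbers $\beta>0$ and $\gamma\ge0$ with $z=1-\beta\gamma>0$. Define functions $U^q,U^{q-1},\dots,U^0$ in that order, as follows. Put
$$g^\theta(x)=\begin{cases}1+(1+\gamma)U^{\ell(x)}(x)&\text{if }x\in A\text{ and }\ell(x)>\theta,\\ 0&\text{otherwise.}\end{cases}$$
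Let $U^\theta$ be the limit of the iterates of $u\mapsto\max(g^\theta,zPu-\beta)$, started at $g^\theta$. The iterates increase and are bounded by $\max g^\theta$, so the limit exists and satisfies
$$U^\theta=\max\big(g^\theta,\ zPU^\theta-\beta\big). \tag{5}$$
Since $g^{\theta-1}\ge g^\theta$, we have $0=U^q\le U^{q-1}\le\dots\le U^0$.

Write $U=U^0$ and $Q(f,g)=\langle f,(I-zP)g\rangle$. By reversibility, $Q$ is symmetric, and $Q(f,f)\ge(1-z)\|f\|^2\ge0$.

**Lemma 4 (Energy Lemma):**
$$Q(U,U)+2\beta\langle U,1\rangle\ \le\ \sum_{x\in A}\pi_x\Big[(1+\gamma U(x))^2+2\beta\Big].$$

**Proof of Theorem 3:** Let $r=\lfloor(t/\tau)^{1/7}\rfloor$. By choosing $c$ large we may assume $r>16$. Put
$$k=r^2,\qquad m=\Big\lfloor\frac t{k+r}\Big\rfloor,\qquad\beta=\frac1{\sqrt{2t}},\qquad\kappa=\frac{1+1/r}{2\beta k}.$$
Then $m\ge1$ and $\beta m\le\beta t/k\le\kappa$. Since $t\ge r^7$, we also have $2\beta<1/(2r)$.

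Work with the stationary rounded chain. Divide its states into bands $A_1,\dots,A_k$: a state is in $A_j$ if the stationary mass of all strictly smaller labels lies in $[(j-1)/k,j/k)$. Higher bands have higher labels, and $\pi(A_j)\le1/k+1/M$.

Let $U_j^\theta$ be the functions defined above for $A=A_j$ and $\gamma=0$, so that $z=1$. For large $M$, Lemma 4 gives
$$\langle U_j,(I-P)U_j\rangle+2\beta\langle U_j,1\rangle\ \le\ (1+2\beta)\pi(A_j)\ \le\ \frac{1+1/(2r)}k .$$
Both terms on the left are nonnegative. Hence $\kappa-\langle U_j,1\rangle\ge1/(4\beta kr)$, and $\operatorname{Var}_\pi U_j\le2\tau/k$ by (1). Chebyshev's inequality gives
$$\sum_{j=1}^k\pi\{U_j>\kappa\}\ \le\ 2\tau(4\beta kr)^2\ =\ \frac{16\tau r^6}t\ \le\ \frac{16}r .$$

Give band $j$ the deadline $d_j=(k+r-j)m$. Put a state $x\in A_j$ in $D_s$ if
$$d_j-rm<s\le d_j\qquad\text{and}\qquad U_j(x)\le\kappa .$$
All these time windows lie in $\{1,\dots,t\}$, so
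$$\sum_s\pi(D_s)\ge rm\,(1-16/r). \tag{6}$$

We claim that $V_s(x)\le(r+1)\kappa$ for $x\in D_s$. Let $x\in A_a$, and condition on $X_s=x$. Consider any strict forward rule that selects time $s$ and afterwards makes only allowed selections. After its decision at time $n\ge s$, let $K_n$ be its number of selections, $\Theta_n$ its last selected label, and $J_n$ the band of that label. Put
$$Z_n=K_n-\beta(n-s)-\kappa(J_n-a+1)+U_{J_n}^{\Theta_n}(X_n).$$
By (5), $Z_s=1+U_a^{\ell(x)}(x)-\kappa\le U_a(x)-\kappa\le0$.

The process $Z_n$ is a supermartingale. To see this, let $J_n=j$ and $\Theta_n=\theta$. The next step of the walk does not increase $Z$ on average, because $PU_j^\theta-\beta\le U_j^\theta$. If the new state $y$ is then selected, there are two cases, and $Z$ increases in neither.

- If $y\in A_j$, then $1+U_j^{\ell(y)}(y)\le U_j^\theta(y)$ by (5).
- If $y\in A_{j'}$ with $j'>j$, then $1+U_{j'}^{\ell(y)}(y)-\kappa(j'-j)\le U_{j'}(y)-\kappa\le0\le U_j^\theta(y)$.

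The integer $d_{J_n}-n$ is strictly decreasing in $n$. It is nonnegative at each selection, and it falls by exactly one at all other steps. So it reaches zero at a stopping time $T\le d_a$. No selection is possible after $T$, since the deadlines of all bands $j\ge J_T$ have passed. From $T=d_{J_T}$ we get
$$(T-s)+m(J_T-a)=d_a-s<rm .$$
Optional stopping, together with $U_j^\theta\ge0$ and $\beta\le\kappa/m$, now gives
$$E\,K_T\ \le\ E\big[\beta(T-s)+\kappa(J_T-a+1)\big]\ \le\ (r+1)\kappa .$$
This proves the claim.

Since $m=(1-O(1/r))\,t/k$, Lemma 3 and (6) give
$$\bar F=\bar B\ \ge\ \frac{rm(1-16/r)}{(r+1)\kappa}\ =\ (1-O(1/r))\,2\beta t\ =\ (1-O(1/r))\sqrt{2t}.$$
Let $M\to\infty$ and apply Lemma 1. ∎

**Proof of Lemma 4:** Write $\mathcal E(f)=Q(f,f)+2\beta\langle f,1\rangle$. We bound the increase in $\mathcal E(U^\theta)$ when $\theta$ is lowered by one. Fix $1\le\theta\le q$ and put
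$$u=U^\theta,\qquad u'=U^{\theta-1},\qquad h=u'-u\ge0,\qquad S=\{x\in A:\ell(x)=\theta\},$$
$$\rho=(1+\gamma u)\mathbf 1_S,\qquad\mu=(I-zP)u+\beta,\qquad\mu'=(I-zP)u'+\beta .$$
By (5), $\mu$ and $\mu'$ are nonnegative. Also $u=g^\theta$ wherever $\mu>0$, and $u'=g^{\theta-1}$ wherever $\mu'>0$. This has two consequences.

First, $h(x)=\rho(x)$ whenever $\mu'(x)>0$. For $x\in S$, this is because $u'(x)=1+(1+\gamma)u(x)$. For $x\notin S$, we have $u'(x)=g^{\theta-1}(x)=g^\theta(x)\le u(x)$, so $h(x)=0$. Thus $\langle h,\mu'\rangle=\langle\rho,\mu'\rangle$.

Second, if $x\in S$ and $\mu(x)>0$, then $u(x)=g^\theta(x)=0$, so $\rho(x)=1$ and $\mu(x)\le\beta$. Thus $\langle\rho,\mu\rangle\le\beta\pi(S)$.

Using $\mu'=\mu+(I-zP)h$, we obtain
$$\begin{aligned}
\mathcal E(u')-\mathcal E(u)&=2\langle h,\mu'\rangle-Q(h,h)\\
&=2\langle\rho,\mu\rangle+2Q(\rho,h)-Q(h,h)\\
&\le2\beta\pi(S)+Q(\rho,\rho)\\
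&\le2\beta\pi(S)+\|\rho\|^2 .
\end{aligned}$$
The third line uses $Q(\rho-h,\rho-h)\ge0$, and the fourth uses $\rho\ge0$. Finally, $\rho\le1+\gamma U$ on $S$, the sets $S$ partition $A$, and $\mathcal E(U^q)=0$. Summing over $\theta$ completes the proof. ∎

## 5 The Case of a Fixed Starting Vertex

The next theorem extends the bound of [AV] from the first increasing subsequence to all online rules, and adds a lower bound.

**Theorem 4:** For every vertex $i$, with $H=1+\log(1/\pi_i)$,
$$\tfrac1{10}\sqrt{t/H}\ \le\ L_t(i)\ \le\ 5\sqrt{tH}.$$

Both inequalities use an exponential moment bound for the stationary chain.

**Lemma 5:** Let $K$ be the number of selections made by a strict rule, forward or backward, on a stationary reversible labeled chain of length $t$. For $0<\gamma\le1/2$,
$$E\,(1+\gamma)^K\le2e^{3\gamma^2t}.$$

**Proof of Theorem 4:** We may assume $H\le t$, since $1\le L_t(i)\le t$. Take a strict rule, forward or backward, for the rounded chain started at vertex $i$. Extend it to the stationary chain by having it stop selecting once it sees a history that is impossible under that start.

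Starting at $i$ is the same as conditioning the stationary chain on an event of probability $\pi_i$. Writing $E_i$ for the conditional expectation, Lemma 5 gives $E_i(1+\gamma)^K\le2e^{3\gamma^2t}/\pi_i$. By Jensen's inequality and $\log(1+\gamma)\ge0.8\gamma$,
$$0.8\,\gamma\,E_iK\le H+3\gamma^2t .$$
With $\gamma=\frac12\sqrt{H/t}$, this gives $E_iK\le5\sqrt{tH}$.

So for the chain started at $i$, both $F$ and $B$ are at most $5\sqrt{tH}$. Theorem 2 does not require stationarity, and with Lemma 1 it gives
$$F\ge\frac{t}{2\,(5\sqrt{tH}+t^3/M)} .$$
As $M\to\infty$, $F$ tends to $L_t(i)$, and both bounds follow. ∎

**Proof of Lemma 5:** By reversibility it suffices to treat forward rules. Use the functions $U^\theta$ of Section 4, with $A$ the whole state space and $\beta=2\gamma$. Then $z=1-2\gamma^2\ge e^{-3\gamma^2}$. Put $\Phi^\theta=1+\gamma U^\theta$. By (5),
$$\Phi^\theta\ge1,\qquad\Phi^\theta\ge zP\Phi^\theta,\qquad\Phi^\theta(x)\ge(1+\gamma)\Phi^{\ell(x)}(x)\ \text{ if }\ell(x)>\theta .$$

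Let $K_s$ be the number of selections up to and including time $s$. Let $\Theta_s$ be the last label selected by then, or $0$ if there is none. The inequalities above show that $z^{s-1}(1+\gamma)^{K_s}\Phi^{\Theta_s}(X_s)$ is a supermartingale whose value at $s=1$ is at most $\Phi^0(X_1)$. Hence
$$E\,(1+\gamma)^K\le z^{-t}\langle\Phi^0,1\rangle\le e^{3\gamma^2t}\|\Phi^0\| .$$

The left side of Lemma 4 is at least $2\gamma^2\|U\|^2+4\gamma\langle U,1\rangle=2\|\Phi^0\|^2-2$. Its right side is $\|\Phi^0\|^2+4\gamma$. Therefore $\|\Phi^0\|^2\le2+4\gamma\le4$. ∎

**Comment:** Both orders in Theorem 4 are attained. Let $t$ be large, let $\sqrt{(\log t)/t}\le v\le1/2$, and put $n=\lceil4vt\rceil$. Consider the walk on $\{0,\dots,n\}$, started at $0$, that tries to step right with probability $(1+v)/2$ and left otherwise, staying put when blocked. Its stationary weights are proportional to $((1+v)/(1-v))^x$, so $H$ is of order $v^2t$.

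To reach $n$ by time $t$, the attempted steps must exceed their mean by $3vt$ over some time interval. By Hoeffding's inequality and a union bound, this has probability at most $t^{-2}$. So, up to an error $1/t$, we may work on the half-line.

With labels $\ell(x)=x$, the expected number of records is at least $v(t-1)$, which is of order $\sqrt{tH}$. With labels $\ell(x)=-x$, after any selection the walk has probability $v$ of stepping right and never returning, which rules out further selections. So no rule gets more than $1/v$ on average, which is of order $\sqrt{t/H}$.

## 6 Discussion

The small number of records on a complete graph depends on the learner being shown every example. If an examiner chooses which examples to show, then the threshold learner considered here can be made to err on the order of $\sqrt t$ times in every stationary reversible environment, and no more. By Theorem 3, the rapidly mixing graphs are asymptotically the worst ones for the learner.

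Two constants remain undetermined. The best constant in the lower bound of Theorem 1, for large $t$, lies between $0.707\ldots$ and the value $1.128\ldots$ of the symmetric walk on the line. The best constant $c$ for which $F\bar B\ge ct$ always holds lies between $1/2$ and $25/27$. We have also made no attempt to optimize the exponent $1/7$ in Theorem 3.

Finally, Lemma 3 uses the Markov property to give the two players a common state on which to condition. We do not know whether $F\bar B=\Omega(t)$ holds for every random sequence of length $t$.
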